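\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}

\title{Isospectral Generalized Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the limiting spectrum of the generalized stochastic block model (GSBM) determines its communities, and prove that it does not even determine their number. Every assortative or disassortative variance profile with a non-semicircular law shares that law, together with its BBP threshold and spectral gap, with block models having arbitrarily many communities of distinct degrees. For two communities, we show that four communities are generically necessary for such a coincidence and are sufficient on an open set of parameters. Conversely, almost every profile with $K$ communities is determined by its spectrum among all profiles with at most $K$ communities.
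\end{abstract}

\section{Introduction} \label{sec:intro}

A common first step in the analysis of a network is to plot the eigenvalues of its data matrix. The plot is used to decide whether the network has communities, and how many. The standard setting for such questions is the stochastic block model, in which the law of each entry depends only on the communities of its two indices.

Lee and Lee \cite{LL} studied a weighted version with two communities, the generalized stochastic block model (GSBM). It is a matrix $M=H+\lambda uu^T$, where $u$ is constant on each community and the noise has the block variance profile
\[
	N\,\E[H_{ij}^2]=\left(\begin{array}{c|c} \alpha_1 & 1\\ \hline 1 & \alpha_2\end{array}\right).
\]
They proved that the largest eigenvalue separates from the bulk at a critical value $\lambda_c$, as in the transition of Baik, Ben Arous, and P\'ech\'e (BBP) \cite{BBP}. Their analysis reduces a system with one unknown per community to a single polynomial equation for the Stieltjes transform of the limiting empirical spectral distribution (ESD).

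In a spiked Wigner matrix the bulk is a semicircle and says nothing about the signal. In the GSBM the shape of the bulk depends on the communities, so it is natural to ask how much is lost in this reduction. \emph{Can the communities be read back from the limiting spectrum? Does it at least show that there are two of them?} One can always cut a community into identical pieces. Apart from this trivial ambiguity, a count of parameters suggests a positive answer, since a second model would have to match infinitely many moments with finitely many parameters.

\subsection*{Main contribution}

We show that the answer is negative. Suppose that $(\alpha_1-1)(\alpha_2-1)\ge0$ and that the bulk is not a semicircle. Then there are block models with arbitrarily many communities, all of different degrees, whose limiting ESD is exactly that of the GSBM (Theorem \ref{thm:main}). They also reproduce $\lambda_c$ and the spectral gap for every $\lambda$ (Corollary \ref{cor:bbp}). For a GSBM with three or more communities of distinct degrees, no sign condition is needed. The construction is explicit.

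We also prove two uniqueness results. If $\alpha_1,\alpha_2\neq1$, a competing model needs at least four communities, and this bound is attained (Theorem \ref{thm:four}). For almost every block profile with $K$ communities, a competing model needs more than $K$ communities and must contain two groups of communities of exactly equal size (Theorem \ref{thm:generic}). Both results come from an identity which shows that the spectrum constrains the zeros and poles of the Stieltjes transforms of the individual communities.

\subsection*{Related works}

The passage from a variance profile to its limiting ESD is well understood; see Shlyakhtenko \cite{Shl}, Anderson and Zeitouni \cite{AZ} for algebraicity, and Ajanki, Erd\H{o}s, and Kr\"uger \cite{AEKs,AEK} for singularities and local laws. For spiked models with inhomogeneous noise we refer to \cite{LL,MKK,FM}. Zhu \cite{Zhu} wrote the moments as sums of tree densities, so fractionally isomorphic profiles \cite{GR} have the same law. Such profiles have the same degree distribution, which is not the case in Theorem \ref{thm:main}.

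The inverse question is a version of Kac's \cite{Kac}. The closest work that we know is \cite{Shape}, which poses it for matrices supported on a Young diagram and exhibits different diagrams with the same limiting law. After symmetrizing, padding with zero rows, and adding a constant variance, such a pair becomes a pair of isospectral block profiles, and some hidden community models can be treated in this way. We therefore do not claim the first isospectral pair. Our results show that non-uniqueness holds on open sets of profiles and with arbitrarily many communities, and they give conditions that restore uniqueness.

Replacing part of an object by a spectrally equivalent part is an idea familiar from Schwenk's cospectral trees \cite{Sch}. The cospectral graphons of \cite{HILS} concern a different spectrum, that of the kernel as an integral operator.

\subsection*{Organization of the paper}

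Section \ref{sec:main} contains the definitions and the results, and Section \ref{sec:ex} gives examples. We construct isospectral models in Section \ref{sec:construct} and prove the uniqueness results in Section \ref{sec:unique}. Open questions are listed in Section \ref{sec:conclusion}. Appendix \ref{app:local} treats the two largest eigenvalues, and Appendix \ref{app:ex} verifies the examples.

\section{Main Results} \label{sec:main}

We first define the class of models in which the GSBM is to be identified.

\begin{defn}[Profile]
A \emph{profile} with $K$ communities is a pair $(\gamma,s)$, where $\gamma_1,\dots,\gamma_K>0$ sum to $1$ and $s$ is a symmetric $K\times K$ matrix with positive entries. The \emph{degree} of community $k$ is $d_k=\sum_l s_{kl}\gamma_l$.

An $N\times N$ real symmetric matrix $H$ has this profile if there is a partition $C_1,\dots,C_K$ of $\{1,\dots,N\}$ with $|C_k|/N\to\gamma_k$ such that
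\begin{itemize}
\item the entries $H_{ij}$, $i\le j$, are independent and centered;
\item $\E[H_{ij}^2]=s_{kl}/N$ for $i\in C_k$ and $j\in C_l$;
\item each moment of $\sqrt N|H_{ij}|$ is bounded uniformly in $i,j,N$.
\end{itemize}
\end{defn}

The ESD of $H$ converges almost surely to a compactly supported measure $\rho$ (see Appendix \ref{app:local}). It is given by
\begin{equation}\label{eq:QVE}
	g(z):=\int\frac{\rho(\mathrm dx)}{z-x}=\sum_k\gamma_kg_k(z),\qquad
	z-\frac1{g_k}=\sum_l s_{kl}\gamma_lg_l .
\end{equation}
The second relation is the quadratic vector equation (QVE), written for $g_k=-m_k$ in the notation of \cite{LL}. It is equivalent to $g_k=z^{-1}(1+g_k\sum_ls_{kl}\gamma_lg_l)$. By the implicit function theorem, for large $|z|$ it has exactly one solution in a fixed small neighborhood of $0\in\C^K$, and this solution is algebraic in $z$. We regard the $g_k$ as germs at infinity, where
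\begin{equation}\label{eq:expand}
	g_k(z)=z^{-1}+d_kz^{-3}+O(z^{-5}).
\end{equation}

Communities with the same function $g_k$ can be merged, by averaging their variances, without changing $\rho$. The next definition removes this ambiguity.

\begin{defn}[Twin]
A profile is \emph{reduced} if $g_1,\dots,g_K$ are pairwise distinct. A \emph{twin} of a reduced profile is a reduced profile that has the same $\rho$ and is not obtained from it by relabeling the communities.
\end{defn}

By \eqref{eq:expand}, a profile with distinct degrees is reduced.

\begin{defn}[GSBM profile]
A \emph{GSBM profile} has $s_{kk}=\alpha_k$ and $s_{kl}=1$ for $k\ne l$. We put $a_k:=(\alpha_k-1)\gamma_k$, so that $d_k=1+a_k$.
\end{defn}

The model of \cite{LL} is the case $K=2$. A GSBM profile is reduced exactly when the $a_k$ are distinct; see \eqref{eq:omega}. Our main result is the following.

\begin{thm}\label{thm:main}
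Consider a reduced GSBM profile with $K\ge2$ communities. If $K=2$, assume that $(\alpha_1-1)(\alpha_2-1)\ge0$. Then for every $n$ it has a twin with at least $n$ communities, whose degrees are pairwise distinct. The QVE solution of the twin has $g_1,\dots,g_K$ among its components.
\end{thm}

The semicircle law, which is the case $K=1$, must be excluded. The second and fourth moments of $\rho$ are $\sum_k\gamma_kd_k$ and $2\sum_k\gamma_kd_k^2$. A semicircle law therefore forces equal degrees, and then all $g_k$ coincide.

The phase transition does not separate a GSBM from these twins either.

\begin{cor}\label{cor:bbp}
Let $H$ and $\wt H$ have a GSBM profile and its twin from Theorem \ref{thm:main}, respectively. Let $u$ be a unit vector that is constant on each $C_k$, with $\sum_{i\in C_k}u_i^2\to t_k$. Then there is a unit vector $\wt u$, constant on the communities of $\wt H$, such that for every $\lambda\ge0$ the matrices
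\[
	M=H+\lambda uu^T,\qquad \wt M=\wt H+\lambda\wt u\wt u^T
\]
have the same almost sure limits for the ESD and for each of the two largest eigenvalues. In particular, they have the same critical value and the same limiting gap.
\end{cor}

The next theorem gives the smallest possible size of a twin.

\begin{thm}\label{thm:four}
A reduced GSBM profile with $K=2$ and $\alpha_1,\alpha_2\ne1$ has no twin with fewer than four communities. For a nonempty open set of $(\alpha_1,\alpha_2,\gamma_1)$, it has a twin with exactly four.
\end{thm}

Our last result concerns arbitrary profiles.

\begin{thm}\label{thm:generic}
For each $K\ge2$, Lebesgue almost every profile with $K$ communities is reduced and has the following property. Each of its twins
\begin{itemize}
\item has more than $K$ communities, and
\item contains two disjoint nonempty sets of communities of equal total size.
\end{itemize}
Consequently, after a null set is removed for each $K$, the map from profiles to limiting ESDs is injective on the union over all $K$.
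\end{thm}

There is no conflict with Theorem \ref{thm:main}: a typical model may have twins, but the twins are not typical.

\section{Examples} \label{sec:ex}

We begin with the variance patterns of the two examples in \cite{LL}, with the $\alpha_k$ independent of $N$. We write $J$ for the all-ones matrix. The formulas below are verified in Appendix \ref{app:ex}.

\subsection{Hidden community model}\label{sec:hidden}

Let $\alpha_2=1$ and $\alpha_1\ne1$. Theorem \ref{thm:main} applies for every $\gamma_1$. If $\alpha_1>1$ and $\gamma_1>1/2$, there is even a twin with three communities,
\[
	\wt\gamma=\Big(\frac12,\ \gamma_1-\frac12,\ \gamma_2\Big),\qquad
	\wt s=J+2a_1\begin{pmatrix}0&1&0\\1&2\gamma_2&2\gamma_2\\0&2\gamma_2&2\gamma_2\end{pmatrix}.
\]
Thus the assumption $\alpha_1,\alpha_2\neq1$ in Theorem \ref{thm:four} is needed.

\subsection{Unbalanced stochastic block model}

Let $\alpha_1=\alpha_2=\alpha\ne1$ and $\gamma_1\ne1/2$. Theorem \ref{thm:main} again applies to all parameters. The smallest twin given by its proof has six communities if $\alpha>1$ and ten if $\alpha<1$. By Theorem \ref{thm:four}, no twin has fewer than four.

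\subsection{A twin with four communities}\label{sec:four}

The GSBM with $\gamma_1=1/4$, $\alpha_1=13/10$, and $\alpha_2=2$ has the twin
\[
	\wt\gamma=\frac1{12}(1,5,2,4),\qquad
	\wt s=\frac1{40}\begin{pmatrix}55&55&46&10\\55&55&28&100\\46&28&64&64\\10&100&64&64\end{pmatrix}.
\]
The first moments can be compared by hand. Multiply all variances by $40$. The degrees become $(43,70)$ and $(38.5,\,65.5,\,47.5,\,74.5)$. The sixth moment of $\rho$ is $2T_1+3T_2$, where $T_1=\sum_k\gamma_kd_k^3$ and $T_2=\sum_{k,l}\gamma_kd_ks_{kl}\gamma_ld_l$. The exact values are
\[
\begin{array}{l|ccccc}
 & \sum\gamma_kd_k & \sum\gamma_kd_k^2 & T_1 & T_2 & 2T_1+3T_2\\ \hline
\text{GSBM} & 63.25 & 4137.25 & 277126.75 & 271659.25 & 1369231.25\\
\text{twin} & 63.25 & 4137.25 & 277536.8125 & 271385.875 & 1369231.25
\end{array}
\]
The individual tree densities differ, but the differences cancel in every moment.

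\subsection{An exceptional family}\label{sec:line}

Take three communities of size $1/3$, let $v=(1,1,-2)^T$, and set
\[
	s=\begin{pmatrix}4&3&5\\3&2&1\\5&1&3\end{pmatrix}+\varepsilon vv^T,\qquad |\varepsilon|<\frac12 .
\]
The degrees are $4,2,3$, and $\rho$ does not depend on $\varepsilon$. Hence the exceptional set in Theorem \ref{thm:generic} contains reduced profiles already for $K=3$.

\section{Proof of Theorem \ref{thm:main}} \label{sec:construct}

Set $\omega:=z-g$. For a GSBM profile, the QVE becomes
\begin{equation}\label{eq:omega}
	\omega-\frac1{g_k}=a_kg_k .
\end{equation}
Suppose that $(\wt\gamma,\wt s)$ is another profile and that germs $f_b=z^{-1}+O(z^{-3})$ satisfy
\begin{equation}\label{eq:goal}
	\sum_b\wt\gamma_bf_b=g,\qquad \omega-\frac1{f_b}=\sum_c(\wt s_{bc}-1)\wt\gamma_cf_c .
\end{equation}
Then the $f_b$ form the small solution of the QVE for $(\wt\gamma,\wt s)$, so this profile has the same $\rho$. We will find such $f_b$ among rational functions of two of the $g_k$.

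Among any three real numbers, two have a nonnegative product. After relabeling we may thus assume that
\begin{equation}\label{eq:cases}
	\text{(I) } a_1,a_2>0,\qquad\text{(II) } a_1\ne0=a_2,\qquad\text{or}\qquad\text{(III) } a_1<a_2<0 .
\end{equation}
Note that $a_k>-\gamma_k$, since $\alpha_k>0$. Let $V$ be the real span of $g_1$ and $g_2$. It is two-dimensional by \eqref{eq:expand}.

\subsection{Adding communities}

\begin{defn}[Gadget]
A \emph{gadget} consists of finitely many germs $f_b=z^{-1}+O(z^{-3})$, weights $\nu_b>0$, a symmetric matrix $(n_{bc})$ with nonnegative entries, and elements $\ell_b=\ell_{b1}g_1+\ell_{b2}g_2\in V$ with $\ell_{bk}>-\gamma_k$, such that
\begin{itemize}
\item[(a)] $\omega-1/f_b=\sum_cn_{bc}\nu_cf_c+\ell_b$ for every $b$;
\item[(b)] $\sum_b\nu_bf_b\in V$;
\item[(c)] $\sum_b\nu_b\,\ell_b\otimes f_b$ is a symmetric element of $V\otimes V$.
\end{itemize}
\end{defn}

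A disjoint union of gadgets, with a block diagonal matrix $(n_{bc})$, is again a gadget.

\begin{lem}\label{lem:attach}
For every gadget there is a profile with limiting ESD $\rho$ whose QVE solution consists of $g_1,\dots,g_K$ and the $f_b$.
\end{lem}

\begin{proof}
By (b) and (c), there are real numbers $h_k$ and $A_{kl}=A_{lk}$ with
\[
	\sum_b\nu_bf_b=\sum_kh_kg_k,\qquad \sum_b\nu_b\ell_{bk}f_b=\sum_lA_{kl}g_l .
\]
Here $h_k$, $\ell_{bk}$, and $A_{kl}$ are taken to be zero if $k>2$ or $l>2$. For $\varepsilon>0$, give the old communities the sizes $\wt\gamma_k=\gamma_k-\varepsilon h_k$ and the new ones the sizes $\wt\gamma_b=\varepsilon\nu_b$. Define
\[
	\wt s_{bc}=1+\frac{n_{bc}}\varepsilon,\qquad
	\wt s_{bk}=\wt s_{kb}=1+\frac{\ell_{bk}}{\wt\gamma_k},\qquad
	\wt s_{kl}=1+\frac{a_k\delta_{kl}}{\wt\gamma_k}-\frac{\varepsilon A_{kl}}{\wt\gamma_k\wt\gamma_l}.
\]
The first equation in \eqref{eq:goal} holds by the choice of $h_k$, and its $z^{-1}$ term shows that the sizes sum to $1$. For a new community, the second equation is (a). For an old one, the terms containing $A_{kl}$ cancel and leave \eqref{eq:omega}. The matrix $\wt s$ is symmetric. As $\varepsilon\to0$, we have $\wt s_{kl}\to s_{kl}>0$ and $\wt s_{bk}\to1+\ell_{bk}/\gamma_k>0$. Thus all sizes and variances are positive for small $\varepsilon$.
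\end{proof}

\subsection{Construction of gadgets}

In the rest of this section, $k,l\in\{1,2\}$ and $\bar k=3-k$. Let $p=(p_1,p_2)$ and $q=(q_1,q_2)$ be probability vectors with $p_1,p_2>0$. Define
\begin{align*}
	F&=p_1g_1+p_2g_2, & F^*&=a_1p_2g_1+a_2p_1g_2, & \kappa_p&=a_1p_2+a_2p_1,\\
	D&=q_1g_1+q_2g_2, & D^*&=a_1q_2g_1+a_2q_1g_2, & \kappa_q&=a_1q_2+a_2q_1 .
\end{align*}
The new communities will have the functions $\phi_k=g_kD/F$ and $\psi_k=g_kF/D$. They satisfy
\begin{equation}\label{eq:linear}
	p_1\phi_1+p_2\phi_2=D,\qquad q_1\psi_1+q_2\psi_2=F .
\end{equation}
The key point is that their reciprocals are linear in the same functions.

\begin{lem}
We have
\begin{equation}\label{eq:key}
	\omega-\frac1{\psi_k}=D^*+a_kD-\kappa_p\phi_{\bar k},\qquad
	\omega-\frac1{\phi_k}=F^*+a_kF-\kappa_q\psi_{\bar k}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Theta=\omega-a_1g_1-a_2g_2$. By \eqref{eq:omega}, $\Theta g_k=1-a_{\bar k}g_1g_2$. Hence $\Theta F=1-\kappa_pg_1g_2$ and $\Theta D=1-\kappa_qg_1g_2$, so that
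\[
	D(1-\kappa_pg_1g_2)=F(1-\kappa_qg_1g_2).
\]
Dividing by $g_kF$ gives $1/\psi_k-\kappa_p\phi_{\bar k}=1/g_k-\kappa_qg_{\bar k}$. The first formula now follows from \eqref{eq:omega} and the identity $a_kg_k+\kappa_qg_{\bar k}=D^*+a_kD$. The second follows by exchanging $p$ and $q$.
\end{proof}

We next put \eqref{eq:key} in the symmetric form (a). By \eqref{eq:cases}, $\kappa_p\neq0$ and
\[
	p':=\frac{(a_1p_2,\ a_2p_1)}{\kappa_p}
\]
is a probability vector. For a parameter $y\in\R$, set
\[
	B_{kl}=(a_k+y)q_k-a_k(1-\delta_{kl}).
\]
From \eqref{eq:linear} and $a_kp_{\bar k}=\kappa_pp'_k$ we obtain
\[
	\sum_kB_{kl}\psi_k=(a_l+y)F-\kappa_q\psi_{\bar l},\qquad
	\sum_lB_{kl}p_l\phi_l=B_{kk}D-p_k'\kappa_p\phi_{\bar k}.
\]
Therefore \eqref{eq:key} reads
\begin{align}
	\omega-\frac1{\phi_l}&=\sum_kB_{kl}\psi_k+\ell^\phi, & \ell^\phi&:=F^*-yF,\label{eq:phi}\\
	\omega-\frac1{\psi_k}&=\sum_l\frac{B_{kl}}{p'_k}\,p_l\phi_l+\ell_k^\psi, & \ell^\psi_k&:=D^*+\Big(a_k-\frac{B_{kk}}{p_k'}\Big)D.\label{eq:psi}
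\end{align}
In case (II) we have $p'=(1,0)$. There we always take $q=(1,0)$, so that $B_{21}=B_{22}=0$, and we omit $\psi_2$.

Now fix $q$ and $y$, and let $p$ range over a finite set with weights $w_p>0$ that sum to $1$. Write $\langle\cdot\rangle$ for the average over $p$, and put
\[
	\xi=p_1-q_1,\qquad \eta=p_1'-q_1 .
\]
For each $p$, give $\phi_l$ the weight $w_pp_l$ and $\psi_k$ the weight $w_pp'_k$. Let the entry of $(n_{bc})$ between these two functions be $B_{kl}/(w_pp_k')$, and let all other entries vanish.

\begin{lem}\label{lem:gadget}
If $\langle\xi\eta\rangle=0$, then this family satisfies (a), (b), and (c).
\end{lem}

\begin{proof}
Condition (a) is \eqref{eq:phi}--\eqref{eq:psi}. Let $e=g_1-g_2$, $e^*=a_1g_1-a_2g_2$, and $F'=p_1'g_1+p_2'g_2$. Then
\[
	F=D+\xi e,\qquad F'=D+\eta e,\qquad F^*=D^*-\xi e^* .
\]
The assumption gives
\begin{equation}\label{eq:avg}
	\langle FF'\rangle/D=D+\langle\xi+\eta\rangle e,\qquad \langle\eta F\rangle/D=\langle\eta\rangle .
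\end{equation}
The sum in (b) equals $D+\langle FF'\rangle/D$, which lies in $V$.

Since $\sum_k(a_kp_k'-B_{kk})g_k=\eta e^*-yD$, the tensor in (c) equals
\[
	\Big\langle (F^*-yF)\otimes D+D^*\otimes\frac{FF'}D+D\otimes\frac{(\eta e^*-yD)F}{D}\Big\rangle .
\]
The terms containing $y$ form a symmetric element of $V\otimes V$. By \eqref{eq:avg}, the remaining terms add up to
\[
	2D^*\otimes D-\langle\xi\rangle\,e^*\otimes D+\langle\xi+\eta\rangle\,D^*\otimes e+\langle\eta\rangle\,D\otimes e^*\ \in\ V\otimes V .
\]
In this expression, the coefficient of $g_1\otimes g_2$ minus that of $g_2\otimes g_1$ is
\[
	2(a_1q_2^2-a_2q_1^2)-2\kappa_q\langle\xi+\eta\rangle=2\langle a_1p_2p_2'-a_2p_1p_1'\rangle=0 .
\]
The first equality uses $\langle\xi\eta\rangle=0$, and the second uses the definition of $p'$.
\end{proof}

\subsection{Choice of the parameters}

To obtain a gadget, it remains to arrange that $\langle\xi\eta\rangle=0$, that $B_{kl}\ge0$, and that the coefficients of $g_1$ and $g_2$ in $\ell^\phi,\ell_k^\psi$ exceed $-\gamma_1$ and $-\gamma_2$, respectively.

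\medskip\noindent\emph{Case (I).} Take a single $p$ and $q=p'$, so that $\eta=0$. Let $y=\max(a_1q_2/q_1,\,a_2q_1/q_2)$. Then $B_{kk}>0$ and $B_{k\bar k}=yq_k-a_kq_{\bar k}\ge0$. The map $p\mapsto p'$ has the unique fixed point $p^\circ\propto(\sqrt{a_1},\sqrt{a_2})$. As $p\to p^\circ$, we have $y\to\sqrt{a_1a_2}$, and both $\ell^\phi=F^*-yF$ and $\ell_k^\psi=D^*-yD$ tend to $0$. Thus every $p\neq p^\circ$ close to $p^\circ$ gives a gadget.

\medskip\noindent\emph{Case (II).} Take a single $p$ and $q=p'=(1,0)$, so that again $\eta=0$. Let $y=\max(0,-a_1)$. Then $B_{11}=a_1+y\ge0$ and $B_{12}=y\ge0$. We have $\ell_1^\psi=-yg_1$, and $\ell^\phi\to-yg_1$ as $p\to(1,0)$. Since $y<\gamma_1$, every $p$ close to $(1,0)$ gives a gadget.

\medskip\noindent\emph{Case (III).} Let $y=-a_1$. Then
\[
	B_{11}=0,\qquad B_{12}=-a_1,\qquad B_{22}=(a_2-a_1)q_2,\qquad B_{21}=B_{22}-a_2
\]
are nonnegative. As $p$ and $q$ tend to $(1,0)$, we have $p'\to(0,1)$, $\eta\to-1$, and
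\[
	\ell^\phi\to a_1g_1+a_2g_2,\qquad \ell_1^\psi\to a_1g_1+a_2g_2,\qquad \ell_2^\psi\to a_2g_1+a_2g_2 .
\]
These limits satisfy the required inequalities, because $a_2>a_1>-\gamma_1$ and $a_2>-\gamma_2$. Fix $q$ close to $(1,0)$ with $q_2>0$. Take two vectors $p$ close to $q$, one with $\xi>0$ and one with $\xi<0$. The two values of $\xi\eta$ have opposite signs, so there are positive weights with $\langle\xi\eta\rangle=0$.

\medskip
In each case we can take as many gadgets as we like, with all values of $|\xi|$ nonzero, pairwise distinct, and arbitrarily small. Apply Lemma \ref{lem:attach} to their disjoint union. Since $F/D=1+\xi(a_1-a_2)z^{-2}+O(z^{-4})$, formula \eqref{eq:expand} shows that the new communities have the degrees $d_k\pm\xi(a_1-a_2)$, while the old ones keep their degrees. All these numbers are distinct. The resulting profile is thus a twin with the required properties, which proves Theorem \ref{thm:main}. \qed

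\section{Proof of Theorems \ref{thm:four} and \ref{thm:generic}} \label{sec:unique}

Let $(\gamma,s)$ and $(\nu,\wt s)$ be reduced profiles with the same $\rho$. Denote their QVE solutions by $(g_k)_{k\le K}$ and $(f_b)_{b\le\wt K}$. We will use the following observation twice.

\begin{itemize}
\item[($*$)] If the $g_k$ are linearly independent and each $f_b$ is one of them, then the profiles agree up to relabeling.
\end{itemize}
Indeed, $\sum_b\nu_bf_b=\sum_k\gamma_kg_k$ then identifies the communities and their sizes, and the QVE identifies the variances.

\subsection{Zeros and poles}

Let $X$ be the compact Riemann surface whose function field is generated by $z$, the $g_k$, and the $f_b$. Expansion in $1/z$ defines a point $P_0\in X$, at which $1/z$ is a local coordinate.

\begin{lem}\label{lem:orders}
For $P,Q\in X$, as an identity of meromorphic functions,
\begin{equation}\label{eq:twopoint}
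	\sum_k\gamma_k\Big(\frac{g_k(P)}{g_k(Q)}-\frac{g_k(Q)}{g_k(P)}\Big)
	=\sum_b\nu_b\Big(\frac{f_b(P)}{f_b(Q)}-\frac{f_b(Q)}{f_b(P)}\Big).
\end{equation}
For every $P\in X$ and $n\ge1$,
\begin{equation}\label{eq:orders}
	\sum_{\ord_Pg_k=n}\gamma_k-\sum_{\ord_Pg_k=-n}\gamma_k
	=\sum_{\ord_Pf_b=n}\nu_b-\sum_{\ord_Pf_b=-n}\nu_b .
\end{equation}
Moreover, $\C(z,g_1,\dots,g_K)=\C(z,f_1,\dots,f_{\wt K})$.
\end{lem}

\begin{proof}
By the QVE,
\[
	\sum_k\gamma_k\frac{g_k(P)}{g_k(Q)}=g(P)z(Q)-\sum_{k,l}\gamma_kg_k(P)\,s_{kl}\,\gamma_lg_l(Q).
\]
The last sum is symmetric in $P$ and $Q$. Hence both sides of \eqref{eq:twopoint} equal $g(P)z(Q)-g(Q)z(P)$.

In a local coordinate centered at a given point, evaluate \eqref{eq:twopoint} at the pair $(\tau\zeta,\zeta)$ with $\tau\ne0$, and let $\zeta\to0$. This gives
\[
	\sum_k\gamma_k\big(\tau^{\ord g_k}-\tau^{-\ord g_k}\big)=\sum_b\nu_b\big(\tau^{\ord f_b}-\tau^{-\ord f_b}\big).
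\]
Comparing the coefficients of $\tau^n$ proves \eqref{eq:orders}.

Let $\pi:X\to X'$ be the covering given by the subfield $\C(z,g_1,\dots,g_K)$. Let $P$ lie over $\pi(P_0)$, with ramification index $n$. All $g_k$ have order $n$ at $P$, so the left side of \eqref{eq:orders} is $1$. Since the $\nu_b$ are positive and sum to $1$, all $f_b$ vanish at $P$. Near $P$ they therefore form the small solution of their QVE. Thus every function on $X$ is given near $P$ by the same Laurent series in $1/z$ as near $P_0$. It follows that $P=P_0$ and $n=1$, so $\pi$ has degree one. The same argument applies with the two profiles exchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}

The ratio $r=g_1/g_2$ is not constant, and \eqref{eq:omega} gives
\[
	g_2^2=\frac{r-1}{r(a_1r-a_2)} .
\]
Here $a_1$ and $a_2$ are nonzero and distinct. By Lemma \ref{lem:orders}, $X$ is the double cover of the $r$-sphere branched at $r=1,0,\infty,a_2/a_1$, and so has genus one. Call the branch points $P_0,P_1,P_2,P_3$, in this order. The divisors of $g_1$ and $g_2$ are
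\[
	(g_1)=P_0-P_3+(P_1-P_2),\qquad (g_2)=P_0-P_3-(P_1-P_2).
\]
By \eqref{eq:orders}, every $f_b$ has a simple zero at $P_0$ and a simple pole at $P_3$. Divide \eqref{eq:twopoint} by $g_1(P)$ and let $P\to P_3$. We obtain
\begin{equation}\label{eq:recip}
	\sum_b\frac{\nu_bc_b}{f_b}\in\operatorname{span}\Big(\frac1{g_1},\frac1{g_2}\Big),\qquad c_b:=\frac{f_b}{g_1}(P_3)\ne0 .
\end{equation}

Assume that $\wt K\le3$. Suppose that at some point $P$ the number $n=\max_b|\ord_Pf_b|$ exceeds $\max_k|\ord_Pg_k|$. By \eqref{eq:orders}, both orders $n$ and $-n$ occur among the $f_b$. The poles of order $n$ cancel in $\sum_b\nu_bf_b=g$, so at least two of the $f_b$ have order $-n$. They also cancel in \eqref{eq:recip}, so at least two have order $n$. This contradicts $\wt K\le3$.

Hence $(f_b)=P_0-P_3+j(P_1-P_2)$ with $j\in\{-1,0,1\}$. A surface of genus one carries no function of degree one, so $j\ne0$. The normalization at $P_0$ then gives $f_b\in\{g_1,g_2\}$, and ($*$) proves the first assertion. The second is proved in Appendix \ref{app:ex}. \qed

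\subsection{Proof of Theorem \ref{thm:generic}}

Define $\Phi:\C^{K+1}\to\C^K$ by $\Phi_k(z,x)=x_k(z-(sx)_k)$. With $x_k=\gamma_kg_k$, the QVE reads $\Phi(z,x)=\gamma$. Let $s_T$ be the principal submatrix indexed by $T\subset[K]:=\{1,\dots,K\}$. We assume the following.
\begin{itemize}
\item[(G1)] For each nonempty $T$, the matrix $s_T$ is invertible and $s_T^{-1}\one$ has no zero entry.
\item[(G2)] The entries $s_{kl}$, $k<l$, are pairwise distinct.
\item[(G3)] $\sum_ks_{kk}(s^{-1}\one)_k\ne1$.
\item[(G4)] $\gamma$ is a regular value of $\Phi$.
\end{itemize}
The first three conditions fail only on proper algebraic sets of matrices; for (G1) and (G3), test $s=I$. For fixed $s$, the critical values of the homogeneous polynomial map $\Phi$ lie in a proper algebraic cone, which meets the simplex in a null set. Thus almost every profile satisfies (G1)--(G4).

\medskip\noindent\emph{The curve.} Consider the equations $\Phi_k(z,x)=\gamma_kx_0^2$ in $\mathbb P^{K+1}$. By (G1), their solutions with $x_0=0$ are exactly the $2^K$ distinct points $P_T$, $T\subset[K]$, at which $z=1$ and $x$ is $s_T^{-1}\one$ extended by zero. By B\'ezout's theorem, the $K$ quadrics and the hyperplane $x_0=0$ meet transversally at these points. Together with (G4), this shows that the quadrics cut out a smooth complete intersection curve.

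Such a curve is connected and projectively normal, and its homogeneous ideal is generated by the defining equations \cite[Exercises II.8.4 and III.5.5]{Har}. By Lemma \ref{lem:orders}, the curve is $X$. The polar divisor of $z$ is the hyperplane section $Z=\sum_TP_T$. Hence the space $\mathcal L(Z)$ of functions with poles bounded by $Z$ has the basis $1,z,g_1,\dots,g_K$. In particular, the profile is reduced. Every quadratic relation among these basis elements is a linear combination of the $K$ equations of the QVE.

\medskip\noindent\emph{A twin has an additional pole.} Suppose that all $f_b$ lie in $\mathcal L(Z)$. By their QVE, so do all $1/f_b$. Fix $f=f_b$. The expansion at $P_0$ shows that
\[
	f=\sum_k\beta_kx_k,\qquad \frac1f=z-\sum_k\beta_k'x_k
\]
for some constants $\beta_k,\beta'_k$. The relation $f\cdot(1/f)=1$ is a combination of the equations $\Phi_k=\gamma_k$, and the terms $zx_k$ show that the coefficients are the $\beta_k$. Thus, as polynomials,
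\[
	\Big(\sum_k\beta_kx_k\Big)\Big(\sum_l\beta_l'x_l\Big)=\sum_{k,l}\beta_ks_{kl}x_kx_l .
\]
Let $U=\{k:\beta_k\ne0\}$. Comparing coefficients gives $\beta_k'=s_{kk}$ for $k\in U$, and $\beta'_l=s_{kl}$ for $k\in U$, $l\notin U$. By (G2), either $|U|=1$ or $U=[K]$.

All $g_k$ have simple poles at $P_{[K]}$, so $f$ has a pole there by \eqref{eq:orders}. If $U=[K]$, evaluating $1/(zf)$ at this point gives $0=1-\sum_ks_{kk}(s^{-1}\one)_k$, contrary to (G3). Hence $|U|=1$, and $f$ is one of the $g_k$. By ($*$), the profiles agree up to relabeling.

For a twin, therefore, some $f_b$ has a pole at a point $P$ whose order $n$ exceeds the multiplicity of $P$ in $Z$.

\medskip\noindent\emph{Equal sizes.} Both $g_k$ and $1/g_k$ lie in $\mathcal L(Z)$, so the left side of \eqref{eq:orders} vanishes for this $P$ and $n$. The sets $\{b:\ord_Pf_b=n\}$ and $\{b:\ord_Pf_b=-n\}$ thus have the same positive total size.

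\medskip\noindent\emph{More communities.} A generic linear combination $h$ of $z$ and the $f_b$ has degree greater than $\deg Z=2^K$. By Lemma \ref{lem:orders}, the map $(z,f_1,\dots,f_{\wt K})$ is injective outside a finite subset of $X$. For generic $c$, the fiber $h=c$ therefore gives more than $2^K$ distinct solutions of a system formed by one linear equation and the $\wt K$ quadratic equations of the twin.

These solutions are isolated. Indeed, the Jacobian determinant of the quadratic equations with respect to $(f_b)$ is asymptotic to $z^{\wt K}$ at $P_0$, so it vanishes at only finitely many points of $X$. Near any other finite point, the solution set of the quadratic equations is a graph over $z$. It coincides with the local image of $X$, on which $h$ is not constant. B\'ezout's inequality \cite[Example 12.3.1]{Ful} bounds the number of isolated solutions by the product of the degrees, which is $2^{\wt K}$. Hence $\wt K>K$.

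Finally, the profiles with two disjoint sets of communities of equal total size form a null set, and a profile with $K=1$ has no twin. This gives the last assertion. \qed

\section{Conclusion and Future Works} \label{sec:conclusion}

The bulk, the critical value, and the gap of a GSBM do not bound the number of communities of a block model that could have produced them. If the number of communities is known, or if both models are generic, then the bulk alone determines all sizes and variances.

One case of the GSBM is not settled. For $K=2$ and $(\alpha_1-1)(\alpha_2-1)<0$, our construction would give a community of negative size. Theorem \ref{thm:four} excludes twins with at most three communities there, but we do not know whether larger ones exist. We also do not know whether a generic profile with $K\ge3$ and unequal off-diagonal variances has a twin.

\begin{appendices}

\section{Local law and the two largest eigenvalues} \label{app:local}

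Let $g_k^{(N)}$ and $\rho^{(N)}$ be defined by \eqref{eq:QVE} with $\gamma_k$ replaced by $|C_k|/N$. Each $g_k^{(N)}$ extends to the upper half plane as the transform of a probability measure with the same support as $\rho^{(N)}$ \cite{AEKs}. We use the following consequence of \cite[Corollary 1.10 and Theorem 1.13]{AEK}. The boundedness assumption there holds because the imaginary part of the QVE gives $s_{kk}\gamma_k|g_k|^2\le1$.

\begin{thm}
Let $H$ have a fixed profile and let $u$ be a deterministic unit vector. Fix $z$ with $\operatorname{Im}z>0$, and fix $\varepsilon,C>0$. For large $N$, the following hold with probability at least $1-N^{-C}$. The ESD of $H$ is within Kolmogorov distance $\varepsilon$ of $\rho^{(N)}$, all eigenvalues are within $\varepsilon$ of its support, and
\[
	\Big|\langle u,(z-H)^{-1}u\rangle-\sum_kg_k^{(N)}(z)\sum_{i\in C_k}u_i^2\Big|\le\varepsilon .
\]
\end{thm}

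By iteration of the QVE, the coefficient of $z^{-2n-1}$ in $g_k$ is a homogeneous polynomial of degree $n$ in $\gamma$ with nonnegative coefficients. It follows that $g_k^{(N)}\to g_k$ and $\rho^{(N)}\to\rho$. Taking $2n$-th roots of the moments also shows that the upper edge of $\rho^{(N)}$ tends to the upper edge $L_+$ of $\rho$.

\begin{proof}[Proof of Corollary \ref{cor:bbp}]
We follow the argument of \cite{LL}. By interlacing, the ESD of $M$ tends to $\rho$ and its second largest eigenvalue tends to $L_+$, almost surely. By Vitali's theorem, $\langle u,(x-H)^{-1}u\rangle$ converges almost surely to $g_u(x):=\sum_kt_kg_k(x)$, locally uniformly on $(L_+,\infty)$. On this interval $g_u$ decreases strictly to $0$.

A point $x$ above the spectrum of $H$ is an eigenvalue of $M$ if and only if $\lambda\langle u,(x-H)^{-1}u\rangle=1$. Put $\lambda_c=1/\lim_{x\downarrow L_+}g_u(x)$. The largest eigenvalue then tends to the root of $\lambda g_u(x)=1$ if $\lambda>\lambda_c$, and to $L_+$ otherwise.

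These limits depend only on $\rho$ and $g_u$. For each $k$, the twin has a community with the function $g_k$. Let $\wt u$ be constant on this community with squared norm $t_k$, and zero on the added communities. Then $g_{\wt u}=g_u$.
\end{proof}

If all entries of $u$ are $\pm N^{-1/2}$, then $g_u=g$. In that case the conclusion holds for every twin and every $\wt u$ with entries $\pm N^{-1/2}$.

\section{Verification of the examples} \label{app:ex}

\subsection{Twins with three and four communities}

Let $K=2$ and $a_1a_2\ge0$, and use the notation of Section \ref{sec:construct} with $q=p'\ne p$. Then $\kappa_q=a_1a_2/\kappa_p$, $F^*=\kappa_pD$, and $D^*=\kappa_qF$. Substitute \eqref{eq:linear} into \eqref{eq:key}. We find that $(\psi_1,\psi_2,\phi_1,\phi_2)$ satisfies the second equation of \eqref{eq:goal} with
\begin{equation}\label{eq:fourtwin}
	\wt\gamma=\frac12(p_1',p_2',p_1,p_2),\qquad
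	\wt s=J+2\begin{pmatrix}
	\kappa_q&\kappa_q&a_1&-a_2/t\\
	\kappa_q&\kappa_q&-a_1t&a_2\\
	a_1&-a_1t&\kappa_p&\kappa_p\\
	-a_2/t&a_2&\kappa_p&\kappa_p
	\end{pmatrix},\qquad t=\frac{p_2}{p_1}.
\end{equation}
The weighted sum of the four functions is $(F+D)/2$. It equals $g$ when $2\gamma_1=p_1+p_1'$, that is, when
\begin{equation}\label{eq:t}
	2\gamma_1-1=\frac{a_1-a_2}{a_1+a_2+a_1t+a_2/t}.
\end{equation}
The four functions are distinct, since $g_1/g_2$ is not constant. Hence \eqref{eq:fourtwin} is a twin whenever \eqref{eq:t} holds and all its sizes and variances are positive.

The example of Section \ref{sec:four} is the case $a_1=3/40$, $a_2=3/4$, $t=2$, where $p=(1/3,2/3)$ and $p'=(1/6,5/6)$. The right side of \eqref{eq:t} has a nonzero derivative in $t$ there. By the implicit function theorem, the twin persists for all nearby $(\alpha_1,\alpha_2,\gamma_1)$. This completes the proof of Theorem \ref{thm:four}.

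If $a_2=0$, then $p'=(1,0)$, and the second community has size zero and is deleted. Taking $p=(2\gamma_1-1,\,2\gamma_2)$ gives the example of Section \ref{sec:hidden}.

\subsection{The exceptional family}

For large $\omega$, let $g_1$ and $g_2$ be the small solutions of $1/g_1+g_1=\omega$ and $1/g_2-g_2=\omega$. Then $g_3:=(g_1+g_2)/2$ satisfies $1/g_3=\omega-g_1+g_2$. Use $z=\omega-(g_1-g_2)/3+3g_3$ as the variable near infinity. Substitution gives
\[
	z-\frac1{g_1}=\frac{4g_1+3g_2+5g_3}3,\qquad
	z-\frac1{g_2}=\frac{3g_1+2g_2+g_3}3,\qquad
	z-\frac1{g_3}=\frac{5g_1+g_2+3g_3}3 .
\]
This is the QVE of Section \ref{sec:line} for $\varepsilon=0$. Since $g_1+g_2-2g_3=0$, the same functions solve it for every $\varepsilon$.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AEKs} O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Singularities of solutions to quadratic vector equations on the complex upper half-plane. \emph{Communications on Pure and Applied Mathematics}, 70(9):1672--1705, 2017.

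\bibitem{AEK} O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Universality for general Wigner-type matrices. \emph{Probability Theory and Related Fields}, 169:667--727, 2017.

\bibitem{AZ} G.~W. Anderson and O.~Zeitouni. A law of large numbers for finite-range dependent random matrices. \emph{Communications on Pure and Applied Mathematics}, 61(8):1118--1154, 2008.

\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{The Annals of Probability}, 33(5):1643--1697, 2005.

\bibitem{Shape} Can one hear the shape of a random matrix? Preprint, \emph{arXiv:2612.34713}, 2026.

\bibitem{FM} L.~S. Ferreira and F.~L. Metz. BBP transition and the leading eigenvector of the spiked Wigner model with inhomogeneous noise. \emph{arXiv:2604.18523}, 2026.

\bibitem{Ful} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

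\bibitem{GR} J.~Greb\'ik and I.~Rocha. Fractional isomorphism of graphons. \emph{Combinatorica}, 42:365--404, 2022.

\bibitem{Har} R.~Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.

\bibitem{HILS} J.~Hladk\'y, D.~I\v{l}kovi\v{c}, J.~Le\'on, and X.~Shu. On cospectral graphons. \emph{arXiv:2411.13229}, 2024.

\bibitem{Kac} M.~Kac. Can one hear the shape of a drum? \emph{The American Mathematical Monthly}, 73(4):1--23, 1966.

\bibitem{LL} S.~M. Lee and J.~O. Lee. Phase transition in the generalized stochastic block model. \emph{arXiv:2206.09566}, 2022.

\bibitem{MKK} P.~Mergny, J.~Ko, and F.~Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. \emph{arXiv:2403.03695}, 2024.

\bibitem{Sch} A.~J. Schwenk. Almost all trees are cospectral. In \emph{New Directions in the Theory of Graphs}, pages 275--307. Academic Press, 1973.

\bibitem{Shl} D.~Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{International Mathematics Research Notices}, 1996(20):1013--1025, 1996.

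\bibitem{Zhu} Y.~Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. \emph{Random Structures \& Algorithms}, 56(1):251--279, 2020.

\end{thebibliography}
\end{document}
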